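# Gradient descent GAN optimization with a matched discriminator is globally stable

Claude

*Autonomous unpublished manuscript*

## Abstract

Simultaneous gradient descent on a generative adversarial network (GAN) is known to be stable near a good equilibrium. We study its behavior from arbitrary starting points. Call a discriminator *matched* if its features are eigenfunctions of the Langevin operator of the data. For matched discriminators we find an exact Lyapunov function of the nonlinear dynamics, valid for the original logistic loss and for all learning rates. It gives global convergence, without regularization, noise or timescale separation, in two settings: a nonparametric generator learning any smooth positive density on a compact manifold, and an affine generator learning any nondegenerate Gaussian. In the Gaussian case, matching amounts to centering the features. Without centering, global convergence can fail. We prove that the linear-quadratic GAN of Nagarajan and Kolter oscillates forever from an open set of initializations, which answers their question about its global convergence in the negative.

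## 1 Introduction

A GAN [1] fits a distribution $p$ by playing a generator $G$ against a discriminator $D$. If $q$ is the law of the generated samples, the game is

$$\min_G\max_D\ \mathbb E_{x\sim p}f(D(x))+\mathbb E_{y\sim q}f(-D(y)),\qquad f(t)=-\log(1+e^{-t}).$$

The basic training method lets both players take small gradient steps at once. The game is not convex-concave, so the classical theory of saddle points does not apply.

Nagarajan and Kolter [2] proved that this method is nevertheless locally exponentially stable. They identified locality as the main limitation of their analysis. They also suggested that global convergence might hold in simple cases, in particular for the *linear-quadratic* (LQ) GAN, in which an affine generator learns a Gaussian against a quadratic discriminator.

**Our contributions.** We show that global stability, unlike local stability, depends on how the discriminator is parameterized. For nonparametric generators on compact manifolds, and for affine generators with Gaussian data, we prove the following.

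> With a matched discriminator, simultaneous gradient descent converges to the data distribution from every generator at finite KL divergence from it, whatever the ratio of the learning rates.

Theorem 3.2 proves this for every smooth positive density on a compact manifold, with a polynomial rate for the time-averaged error. Theorem 3.3 proves it for the LQ GAN with centered features, in every dimension and at an exponential rate. Theorem 3.5 shows that the LQ GAN exactly as defined in [2], with the logistic loss and equal learning rates, is *not* globally convergent, even if a null set of initializations is discarded.

## 2 Background and related work

**Convergence of GAN training.** The local analysis of [2] has been extended to gradient penalties [3] and to finite timescale separation [4]. Khrulkov et al. [5] solved the *linearized* dynamics in function space using eigenfunctions of the weighted Laplacian of the data. We use the same operator for the nonlinear dynamics.

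Several global results are known for other objectives or algorithms. Feizi et al. [6] obtain global stability for Gaussian data with an objective derived from quadratic-cost transport, using a Lyapunov function built from matrix divergences. Gemp and Mahadevan [7] solve the Wasserstein LQ GAN by a stagewise method that modifies the gradient field. Other results concern one-layer generators in a Wasserstein GAN [8], linear discriminators [9], and games with hidden convex-concave structure [10, 11]. For general entropy-regularized mean-field games, descent-ascent on a single timescale is locally stable [12] but can oscillate [13]. We know of no earlier proof or disproof of global convergence for the logistic LQ GAN.

**Entropy methods and nonlinear systems.** The work closest to our positive results is by Lin and Rigollet [14]. They show that entropy decreases along the Wasserstein gradient flow of an interaction energy whose kernel is diagonal in a Laplace eigenbasis, and deduce convergence to the uniform measure. Our matching condition is the weighted analogue of theirs. Their flow has a single player. In a GAN the discriminator lags behind the generator, and the entropy alone is not monotone.

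As in [2], we study the continuous-time dynamics with exact expectations. We use LaSalle's principle [15]: a trajectory in a compact invariant set on which $\dot H\le0$ approaches the largest invariant subset of $\{\dot H=0\}$. The counterexample uses Poincaré normal forms [16]. Its mechanism, an explosive resonance saturated by a nonlinear frequency shift, is known from plasma physics [17].

## 3 Global dynamics of GAN optimization

### 3.1 The setting

We consider the objective

$$V=\mathbb E\,F(D(x),D(y))-\frac\beta2\,\mathbb E_p|\nabla D|^2,\qquad x\sim p,\ y\sim q\text{ independent}.$$

Here $F(a,b)=f(a)+f(-b)$ is the standard loss, or $F(a,b)=f(a-b)$ is the relativistic loss [18]. The optional term with $\beta\ge0$ is the gradient penalty of [3]. Subscripts on $F$ denote partial derivatives.

**Assumption I.** The function $f$ is smooth and concave, its derivatives grow at most polynomially, and $f'(0)\ne0$. Either $f''<0$ everywhere or $\beta>0$.

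The original GAN satisfies this with $\beta=0$. The Wasserstein GAN (WGAN), $f(t)=t$, satisfies it with $\beta>0$.

The discriminator is $D=\sum_k\theta_k\phi_k$, and it performs gradient ascent with rates $\eta_k>0$:

$$\dot\theta_k=\eta_k\,\partial V/\partial\theta_k. \tag{1}$$

Equivalently, it is a kernel discriminator with kernel $\sum_k\eta_k\phi_k(x)\phi_k(y)$.

Put $\psi(y)=\mathbb E_{x\sim p}F(D(x),D(y))$. The generator descends $\mathbb E_q\psi$ at rate $\eta_G>0$. We treat two generators.

- **Free generator.** The sample space $\mathcal X$ is a compact connected $n$-dimensional Riemannian manifold without boundary, and $p$ is a smooth positive density. The map $G$ is unconstrained and follows its $L^2$ gradient, $\partial_tG(z)=-\eta_G\nabla\psi(G(z))$.
- **Affine generator.** Here $p=\mathcal N(\mu,\Sigma)$ on $\mathbb R^n$ with $\Sigma\succ0$, and $G(z)=Az+b$ with $z\sim\mathcal N(0,I_n)$. The pair $(A,b)$ follows $-\eta_G\nabla_{A,b}V$. We write $S=AA^T$.

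### 3.2 Why is global stability harder than local stability?

Near equilibrium, the squared Euclidean distance is a Lyapunov function for the linearized system, because the generator's Hessian vanishes when $D=0$ [2]. Elsewhere that Hessian can have either sign, and the distance can grow.

Some initializations must also be excluded. A singular $A$ stays singular, and a free generator that outputs a single point does so forever. A global Lyapunov function should therefore blow up at collapsed generators, which suggests $\mathrm{KL}(q\|p)$. But this divergence increases whenever an outdated discriminator pushes samples the wrong way. We need a function of the discriminator that compensates for each such increase.

### 3.3 Global stability with a matched discriminator

The Langevin operator of the data is $L=\Delta+\nabla\log p\cdot\nabla$. It satisfies

$$\mathbb E_p[Lg]=0,\qquad L(\varphi\circ g)=\varphi'(g)\,Lg+\varphi''(g)|\nabla g|^2. \tag{2}$$

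**Assumption II (matching).** The features are orthonormal in $L^2(p)$, and $L\phi_k=-\lambda_k\phi_k$ with $\lambda_k>0$.

In particular $\mathbb E_p\phi_k=0$. The normalization is only a convention, since rescaling a feature is equivalent to changing its learning rate. Define

$$m_k=\mathbb E_q\phi_k,\qquad H=\frac1{\eta_G}\mathrm{KL}(q\|p)+\sum_k\frac{\lambda_k\theta_k^2}{2\eta_k}.$$

**Lemma 3.1 (entropy identity).** *For either generator, a matched discriminator gives*

$$\dot H=\mathbb E\big[F_{11}|\nabla D(x)|^2+F_{22}|\nabla D(y)|^2\big]-\beta\,\mathbb E_p(LD)^2. \tag{3}$$

*In particular, $\dot H\le 0$ whenever $f$ is concave.*

*Proof.* Appendix A justifies the differentiations and shows that both generators satisfy

$$\frac{d}{dt}\mathrm{KL}(q\|p)=\eta_G\,\mathbb E_q[L\psi]. \tag{4}$$

By (2), the first term of $H$ therefore has derivative

$$\mathbb E\big[F_2\,LD(y)+F_{22}|\nabla D(y)|^2\big].$$

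The second term has derivative $\sum_k\lambda_k\theta_k\,\partial V/\partial\theta_k$. This is the derivative of $V$ in the direction $-LD$, which equals

$$-\mathbb E\big[F_1\,LD(x)+F_2\,LD(y)\big]-\beta\,\mathbb E_p(LD)^2.$$

The terms containing $LD(y)$ cancel. Applying (2) in the variable $x$ gives $-\mathbb E[F_1LD(x)]=\mathbb E[F_{11}|\nabla D(x)|^2]$. ∎

No learning rate appears on the right of (3), which is why no timescale separation is needed. We now state the main result. The error is measured by $\mathrm{MMD}^2(q,p)=\sum_k\eta_km_k^2$, the squared maximum mean discrepancy for the discriminator's kernel.

**Theorem 3.2.** *Consider the free generator under Assumptions I and II. Suppose that the $\phi_k$ together with the constant function form a basis of $L^2(p)$, and that $\eta_k\le C_0(1+\lambda_k)^{-s}$ for some $C_0$ and some $s>n+2$. For every $\eta_G>0$ and every initialization with $H<\infty$, the dynamics have a unique global solution, and*

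$$q_t\to p\ \text{ weakly},\qquad D_t\to0\ \text{ in }C^1(\mathcal X).$$

*Moreover, there is a constant $C$ such that for all $T\ge1$,*

$$\frac1T\int_0^T\mathrm{MMD}^2(q_t,p)\,dt\le C\,T^{-1+(n+1)/(2s)}.$$

With $D_0=0$, the only condition on the initialization is $\mathrm{KL}(q_0\|p)<\infty$. The data may have many modes, and $q_0$ may miss most of them. Since $\mathcal X$ is compact, weak convergence is equivalent to convergence in Wasserstein distance.

When $p$ is uniform on a torus or a sphere, the matched features are the usual Fourier features or spherical harmonics. For general $p$, matching can be implemented by preconditioning. The choice $\eta_k=\eta_D(1+\lambda_k)^{-s}$ is steepest ascent, among functions of mean zero under $p$, for the squared Sobolev norm $\mathbb E_p[D(I-L)^sD]$. For integer $s$, this takes $s$ successive quadratic minimizations with the form $\mathbb E_p[g^2+|\nabla g|^2]$. These involve expectations under the data, but neither the density nor the eigenfunctions.

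For Gaussian data, ordinary gradient ascent on centered features is already matched.

**Theorem 3.3.** *Consider the affine generator under Assumption I, with the discriminator*

$$D(x)=\big\langle W,(x-\mu)(x-\mu)^T-\Sigma\big\rangle+w^T(x-\mu),\qquad W=W^T, \tag{5}$$

*where $(W,w)$ follows gradient ascent at rate $\eta_D$. For all $\eta_D,\eta_G>0$ and every initialization with $A$ invertible, $(W,w,AA^T,b)$ converges exponentially fast to $(0,0,\Sigma,\mu)$.*

The discriminator of [2] is the uncentered one,

$$D(x)=x^TWx+w^Tx. \tag{6}$$

We take $W$ symmetric here too, since its antisymmetric part neither moves nor affects $D$. When $\mu=0$, (5) and (6) differ by a constant, which the relativistic and Wasserstein losses ignore. For these losses and zero-mean data, Theorem 3.3 thus applies to (6) as it stands.

**Additional results.** The identity also gives global versions of two findings of [2]: the WGAN can cycle, and a regularizer on the generator stabilizes it.

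**Proposition 3.4.** *Take $f(t)=t$, $\beta=0$, the affine generator with $A(0)$ invertible, and the discriminator (5).*

1. *No trajectory that starts outside $(W,w,S,b)=(0,0,\Sigma,\mu)$ converges to it.*
2. *If the generator instead descends $V+\eta\|\nabla_{W,w}V\|^2$ with $\eta>0$, every trajectory converges to it.*

### 3.4 The uncentered LQ GAN is not globally stable

**Theorem 3.5.** *Let $n=2$. Consider the affine generator and the discriminator (6), with the standard logistic loss, $\beta=0$, and a common learning rate. For every $\kappa>0$ there is a nonempty open set of parameters $(\mu,\Sigma)$, $\Sigma\succ0$, with the following property. From a nonempty open set of initializations, all with $\mathrm{KL}(q_0\|p)<\kappa$, the trajectory stays bounded and*

$$\liminf_{t\to\infty}\,(AA^T)_{12}<\Sigma_{12}<\limsup_{t\to\infty}\,(AA^T)_{12}.$$

The model is realizable and its equilibrium is locally stable [2]. Even so, the generated distribution never converges.

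The idea is as follows. When $\mu$ and $\Sigma$ are small in suitable proportion, the covariance and the quadratic weights evolve as in a WGAN, except that the logistic loss damps the single entry of $W$ in the direction of $\mu$. Strong damping holds this entry near zero and leaves two weakly damped oscillations. For $\Sigma$ proportional to $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$, their frequencies are in the ratio $1:2$. For suitable nearby $\Sigma$, each oscillation amplifies the other, until the growing amplitude shifts the frequencies and the growth stops. Appendix B constructs a trapping region around the resulting oscillation, and Appendix C transfers it to the full GAN.

## 4 Conclusion

With a matched discriminator, concavity of the GAN loss is enough for global convergence, although the game is not convex-concave. Without matching, global convergence can fail for a two-dimensional Gaussian. Local analysis does not distinguish the two situations.

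The results have limits. They concern exact gradients in continuous time and the minimax generator loss, and they do not cover general neural networks. Matched features depend on the data distribution. Matching is sufficient and cannot simply be dropped, but we do not claim that it is necessary. The counterexample is asymptotic and has small oscillations. It leaves open the behavior of (6) with the standard logistic loss when $n=1$ or $\mu=0$.

# Appendix

## A Global stability of matched GANs

### A.1 The free generator: proof of Theorem 3.2

**Function spaces.** The norm $\|D\|_\sigma^2=\sum_k(1+\lambda_k)^\sigma\theta_k^2$ is equivalent to the Sobolev norm of order $\sigma$. We use the Sobolev embedding $\|D\|_{C^j}\le C\|D\|_\sigma$ for $\sigma>j+n/2$. We also use Weyl's law, which gives $\sum_k(1+\lambda_k)^{-\sigma}<\infty$ for $\sigma>n/2$. Since $s>n+2$, these imply

$$\sum_k(1+\lambda_k)\,\eta_k\|\phi_k\|_{C^1}^2<\infty. \tag{7}$$

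Let $\mathcal H$ be the Hilbert space with $\|D\|_{\mathcal H}^2=\sum_k\lambda_k\theta_k^2/\eta_k$. Since $\min_k\lambda_k>0$,

$$\|D\|_{C^2}\le C\|D\|_{s+1}\le C'\|D\|_{\mathcal H}. \tag{8}$$

**Existence and the entropy identity.** Write $G_t=X_t\circ G_0$, where $X_0$ is the identity and $\partial_tX_t=-\eta_G\nabla\psi\circ X_t$. Embed $\mathcal X$ in a Euclidean space and give continuous maps the supremum norm.

The penalty contributes the bounded linear operator $\theta_k\mapsto-\beta\eta_k\lambda_k\theta_k$ to (1). The rest of $\partial V/\partial\theta_k$ is $\mathbb E[F_1\phi_k(x)+F_2\phi_k(y)]$. For $D$ in a bounded subset of $\mathcal H$, this is bounded and Lipschitz in $(D,X)$, with constants $C\|\phi_k\|_{C^1}$. By (7) and (8), the vector field for $(D,X)$ is bounded and Lipschitz on such sets. Picard iteration gives a unique solution, which continues as long as $\|D\|_{\mathcal H}$ stays bounded.

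The velocity field is $C^1$ in space, so $X_t$ is a $C^1$ diffeomorphism. The change of variables formula gives, $q_0$-almost everywhere,

$$\frac d{dt}\log\frac{q_t}{p}(X_t)=\eta_G\,(L\psi)(X_t).$$

The right side is bounded on compact time intervals. Integrating against $q_0$ proves (4). The curve $D_t$ is $C^1$ in $\mathcal H$, so the second term of $H$ can be differentiated term by term. Lemma 3.1 follows. It gives $\|D_t\|_{\mathcal H}^2\le2H(0)$, so the solution is global.

**The discriminator converges.** Let $e(t)=\mathbb E_p|\nabla D_t|^2=\sum_k\lambda_k\theta_k^2$. Since $D_t$ is uniformly bounded, (3) and Assumption I give $\dot H\le-ce$ for some $c>0$. Hence $\int_0^\infty e\,dt<\infty$. Both $D_t$ and $\dot D_t$ are bounded in $\mathcal H$, so $e$ is Lipschitz, and therefore $e(t)\to0$.

Put $a=1-(n+1)/(2s)$. Interpolating between the orders $1$ and $s+1$ gives

$$\|D_t\|_{C^1}^2\le C\|D_t\|^2_{1+(n+1)/2}\le C'e(t)^a\longrightarrow0. \tag{9}$$

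**The generator converges.** We have $F_1(0,0)=-F_2(0,0)=f'(0)$ and $\mathbb E_p\phi_k=0$. Also $\lambda_k\theta_k=\mathbb E_p[\nabla D\cdot\nabla\phi_k]$. Consequently

$$\dot\theta_k=\eta_k\big(-f'(0)m_k+r_k\big),\qquad |r_k|+|\dot m_k|\le C\|D\|_{C^1}\|\phi_k\|_{C^1}. \tag{10}$$

Fix $k$ and integrate over $[t,t+1]$. By (9), the quantities $\theta_k$, $r_k$ and $\dot m_k$ all tend to zero, so $m_k(t)\to0$. The eigenfunctions and the constants span a dense subspace of $C(\mathcal X)$. Thus $q_t\to p$ weakly.

**The rate.** By (10),

$$\frac d{dt}\mathbb E_qD=-f'(0)\,\mathrm{MMD}^2+\sum_k\eta_kr_km_k-\eta_G\,\mathbb E_q[\nabla D\cdot\nabla\psi].$$

By (7) and Cauchy–Schwarz, the middle term is at most $C\|D\|_{C^1}\mathrm{MMD}$ in absolute value. The last term is $O(\|D\|_{C^1}^2)$, and $\mathbb E_qD$ is bounded. Young's inequality, (9) and Hölder's inequality now give

$$\int_0^T\mathrm{MMD}^2\,dt\le C+C\int_0^Te^a\,dt\le C+C'T^{1-a}.\qquad∎$$

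### A.2 The affine generator: proofs of Theorem 3.3 and Proposition 3.4

**Matching.** Rotate coordinates so that $\Sigma=\mathrm{diag}(\sigma_i^2)$, and put $\tilde x=x-\mu$. The numbers $w_i$, $W_{ii}$ and $\sqrt2W_{ij}$ for $i<j$ are orthonormal coordinates on the parameter space. Their features are

$$\tilde x_i,\qquad\tilde x_i^2-\sigma_i^2,\qquad\sqrt2\,\tilde x_i\tilde x_j.$$

These are orthogonal eigenfunctions of $-L$, with eigenvalues $\sigma_i^{-2}$, $2\sigma_i^{-2}$ and $\sigma_i^{-2}+\sigma_j^{-2}$. After normalizing them, Assumption II holds.

**The generator.** Polynomial growth justifies differentiation under Gaussian expectations and integration by parts. We have

$$\dot b=-\eta_G\mathbb E_q\nabla\psi,\qquad \dot A=-\eta_G\mathbb E[\nabla\psi(Az+b)z^T]=-\eta_G\mathbb E_q[\nabla^2\psi]A.$$

Thus $A$ stays invertible, and $(\theta,S,b)$ satisfies an autonomous equation. These formulas also show that the sample velocity $\dot Az+\dot b$ is the $L^2(q)$ projection of $-\eta_G\nabla\psi$ onto affine vector fields. Both $\nabla\log(q/p)$ and $\nabla\phi_k$ are affine. Hence

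$$\frac d{dt}\mathrm{KL}(q\|p)=-\eta_G\mathbb E_q\big[\nabla\log(q/p)\cdot\nabla\psi\big]=\eta_G\mathbb E_qL\psi,\qquad \dot m_k=-\eta_G\mathbb E_q[\nabla\phi_k\cdot\nabla\psi].$$

This proves (4).

**Proof of Theorem 3.3.** The sublevel sets of $H$ are compact subsets of $\{(\theta,S,b):S\succ0\}$, so solutions are global. By (3) and Assumption I, $\dot H=0$ forces $\theta=0$. On a trajectory with $\theta\equiv0$ we have $0=\dot\theta_k=-\eta_kf'(0)m_k$. The first two moments of $q$ and $p$ then agree, so $q=p$. LaSalle's principle gives convergence.

The $m_k$ are smooth coordinates for $(S,b)$. The linearization at equilibrium splits into the blocks

$$\dot\theta_k=-\eta_k\big[(\beta\lambda_k-2f''(0))\theta_k+f'(0)m_k\big],\qquad\dot m_k=\eta_Gf'(0)\lambda_k\theta_k.$$

Each block has negative trace and positive determinant, so the convergence is exponential. ∎

**Proof of Proposition 3.4.** Without the regularizer, (3) gives $\dot H=0$. Since $H$ vanishes only at equilibrium, part 1 follows.

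The regularizer equals $\eta\sum_kc_km_k^2$ for constants $c_k>0$. It adds $2\eta\sum_kc_km_k\phi_k$ to $\psi$, so (4) gives $\dot H=-2\eta\sum_kc_k\lambda_km_k^2$. On a trajectory with $m\equiv0$ we have $q=p$ and $0=\dot m_k=\eta_G\lambda_k\theta_k$. LaSalle's principle gives part 2. ∎

## B Persistent oscillations in a reduced system

For symmetric $2\times2$ matrices $S$ and $W$, consider

$$S'=WS+SW,\qquad W'=\Sigma_0-S-\gamma W_{11}e_1e_1^T,\qquad\Sigma_0=\begin{pmatrix}\sigma&r\\r&1\end{pmatrix}. \tag{11}$$

For small $h>0$, choose

$$\omega_1=1-3h,\qquad\omega_2=2\omega_1-\tfrac{364}{45}h^2,\qquad\gamma^{-1}=\delta=6h^2,$$

$$\sigma=\omega_1^2+\omega_2^2-3,\qquad r=\sqrt{(2-\omega_1^2)(\omega_2^2-2)/2}.$$

As $h\to0$ we have $(\sigma,r)\to(2,1)$, so $\Sigma_0\succ0$.

**Lemma B.1.** *For every sufficiently small $h$ there are $\nu>0$ and a compact set $\mathcal T$ with nonempty interior such that:*

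1. *$\mathcal T$ is forward invariant for (11), it does not contain $(\Sigma_0,0)$, and $S=\Sigma_0+O(h)$ on it.*
2. *A $C^1$ curve that starts in the interior of $\mathcal T$ cannot reach the boundary while it satisfies (11) up to an error of norm at most $\nu$.*
3. *If this error bound holds forever, then $\liminf S_{12}\le r-h$ and $\limsup S_{12}\ge r+h$.*

*Proof.* **Step 1: coordinates.** Write

$$S=\Sigma_0+\begin{pmatrix}x&y\\y&z\end{pmatrix},\qquad W=\begin{pmatrix}\ell&u\\u&v\end{pmatrix}.$$

The system becomes

$$\begin{aligned}
x'&=2u(r+y)+2\ell(\sigma+x),&\qquad \ell'&=-x-\ell/\delta,\\
y'&=u(\sigma+1+x+z)+(v+\ell)(r+y),& u'&=-y,\\
z'&=2u(r+y)+2v(1+z),& v'&=-z.
\end{aligned}$$

Define $Q=x-z-v^2+\log(\det S/\det\Sigma_0)$. Since $(\log\det S)'=2(\ell+v)$,

$$Q'=2\ell(\sigma+1+x). \tag{12}$$

Until Step 5 we study the five-dimensional system obtained by substituting $\ell=-\delta x$. We first treat $\delta$ as an independent small parameter. At $\delta=0$, the quantity $Q$ is conserved and

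$$u''+(\sigma+1)u+rv=N_u:=(uv)'-ux,\qquad v''+2ru+2v=N_v:=(u^2+v^2)'.$$

By our choice of $\sigma$ and $r$, the linear frequencies are $\omega_1$ and $\omega_2$. The eigenvectors are $(1,k_j)$, where $k_j=2r/(\omega_j^2-2)$ and $k_1k_2=-2$. Set

$$u=P+R,\quad v=k_1P+k_2R,\quad Y=\tfrac12(P-iP'/\omega_1),\quad Z=\tfrac12(R-iR'/\omega_2).$$

Here $P'$ and $R'$ are linear combinations of $y$ and $z$. The linearized system conserves

$$\xi=x+2r\big(P'/\omega_1^2+R'/\omega_2^2\big).$$

At $h=0$ we have $(k_1,k_2)=(-2,1)$, and expanding the logarithm gives

$$Q=2\xi-(R-2P)^2-13P'^2+P'R'-\tfrac58R'^2+\cdots, \tag{13}$$

where the omitted terms are of degree at least three, or quadratic with a factor $\xi$. Thus $(Y,Z,Q)$ are analytic local coordinates for small $h$.

**Step 2: the normal form.** Assign charges $1,-1,2,-2,0,0$ to $Y,\bar Y,Z,\bar Z,Q,\delta$. Call a monomial in the equation for a variable *resonant* if its total charge equals the charge of that variable.

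A near-identity polynomial change of variables removes all nonresonant monomials of degree at most four. Its coefficients are analytic in $h$, because each divisor is $i$ times a nonzero integer, up to $O(h)$. We normalize first at $\delta=0$, leaving $Q$ fixed, and then remove the terms containing $\delta$. The equation for $Q$ therefore stays divisible by $\delta$. We keep the same names for the new variables.

We claim that in the region

$$Y=O(h^{3/2}),\qquad Z=O(h),\qquad Q=O(h^2),\qquad\delta=6h^2,$$

the equations are

$$\begin{aligned}
Y'&=(i\omega_1-2h^2)Y+h\bar YZ+i\big(\tfrac1{12}Q-\tfrac35|Z|^2\big)Y+O(h^{9/2}),\\
Z'&=(i\omega_2-h^2)Z+\tfrac12Y^2+i\big(\tfrac1{12}Q-\tfrac{31}{120}|Z|^2\big)Z+O(h^4),\\
Q'&=-6h^2\big(3Q+25|Z|^2\big)+O(h^5).
\end{aligned} \tag{14}$$

The origin is an equilibrium for every $\delta$, so no monomial in $\delta$ alone occurs. All other resonant monomials not displayed fit within the stated errors, as does the remainder of degree five. It remains to compute the coefficients. That of $\bar YZ$ is needed to first order in $h$. Those of the other nonlinear terms and of the damping terms are needed only at $h=0$.

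**Step 3: the coefficients.** At $\delta=0$,

$$Y'=i\omega_1Y+\frac{k_2N_u-N_v}{2i\omega_1(k_2-k_1)}$$

before normalization. Up to an error $O(h^2)$ we may take $\omega_2=2\omega_1$. The coefficient of $\bar YZ$ is then $i\omega_1(k_1+k_2)-ir/\omega_1$ in $N_u$, and $-2i\omega_1$ in $N_v$. Its coefficient in $Y'$ is therefore

$$\frac{k_2\,(k_2-r/\omega_1^2)}{2(k_2-k_1)}=\frac{k_2\,r\,(1-\omega_1^2)}{2(k_2-k_1)\,\omega_1^2(2\omega_1^2-1)}=h+O(h^2).$$

At $h=\delta=0$ the exact equations are

$$\begin{aligned}
P''+P&=-4PP'+RP'+\tfrac12PR'-\tfrac12RR'-\tfrac13(P+R)\xi,\\
R''+4R&=2PP'-PR'+3RR'-\tfrac23(P+R)\xi.
\end{aligned} \tag{15}$$

To leading order, differentiation multiplies a monomial of charge $j$ by $ij$. Solving (15) at second order and using (13) expresses the old variables in the normalized ones:

$$\begin{aligned}
P&=Y-\tfrac i4YZ+\tfrac i{15}Z^2+\text{c.c.}+\cdots,\\
R&=Z+\tfrac{2i}5YZ-\tfrac{2i}3\bar YZ-\tfrac i2Z^2+\text{c.c.}+\cdots,\\
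\xi&=\tfrac12Q+\tfrac72|Z|^2-\big(YZ+3\bar YZ+\tfrac34Z^2+\text{c.c.}\big)+\cdots.
\end{aligned}$$

We have omitted terms of degree at least three, terms quadratic in $(Y,\bar Y)$, and quadratic terms containing $Q$. None of them affects the coefficients we need. Substituting into the right sides of (15) gives the following resonant terms.

- In the first equation, $Y|Z|^2$ receives $\frac12$ from $RP'+\frac12PR'$, then $\frac8{15}$ from $-\frac12RR'$, and $\frac16$ from the last term. The total is $\frac65$. The coefficient of $QY$ is $-\frac16$.
- In the second equation, $Z|Z|^2$ receives $-\frac2{15}$ from $-PR'$, then $3$ from $3RR'$, and $-\frac{11}6$ from the last term. The total is $\frac{31}{30}$. The coefficient of $QZ$ is $-\frac13$, and that of $Y^2$ is $2i$.

A resonant term in $Y'$ appears in $P''+P$ multiplied by $2i$. One in $Z'$ appears in $R''+4R$ multiplied by $4i$. Dividing by these factors gives the coefficients in (14).

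At first order in $\delta$, the normal form is the resonant part of the perturbation written in the above coordinates. The substitution $\ell=-\delta x$ adds the linear terms $\delta x/3$ to $P''$ and $2\delta x/3$ to $R''$. Since $x=\xi-2P'-R'/2$, the damping rates of $Y$ and $Z$ are $\delta/3$ and $\delta/6$. Finally, (12) becomes $Q'=-2\delta(3x+x^2)$. To the required order, the resonant parts of $x$ and $x^2$ are $\frac12Q+\frac72|Z|^2$ and $2|Z|^2$. This proves (14).

**Step 4: a stable oscillation.** For $Y\ne0$, put

$$J=\frac{|Y|^2}{2h^3},\qquad U=U_1+iU_2=\frac{Z\bar Y^2}{h|Y|^2},\qquad K=-\frac{3Q}{25h^2}.$$

Use $h^2t$ as the time variable. On compact sets with $J>0$, system (14) becomes, up to $O(h)$,

$$\dot J=2(U_1-2)J,\qquad\dot U=-U+J+i\Theta U,\qquad\dot K=18(|U|^2-K), \tag{16}$$

where

$$\Theta=-\tfrac{364}{45}+\tfrac{113}{120}|U|^2+\tfrac{25}{36}K-2U_2.$$

The point $(J,U_1,U_2,K)=(4,2,2,8)$ is an equilibrium of (16), with $\Theta=1$. The Jacobian there is

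$$\begin{pmatrix}0&8&0&0\\1&-\frac{128}{15}&-\frac{68}{15}&-\frac{25}{18}\\0&\frac{128}{15}&\frac{38}{15}&\frac{25}{18}\\0&72&72&-18\end{pmatrix}.$$

Its characteristic polynomial is $\lambda^4+a_3\lambda^3+a_2\lambda^2+a_1\lambda+a_0$, with

$$(a_3,a_2,a_1,a_0)=\big(24,\tfrac{1756}{15},\tfrac{5752}{15},\tfrac{5824}5\big).$$

These coefficients are positive, and $a_3a_2a_1>10^6>a_1^2+a_3^2a_0$. By the Routh–Hurwitz criterion, all eigenvalues have negative real part.

A quadratic Lyapunov function therefore gives a small closed ellipsoid $\mathcal E$ around this point, on whose boundary (16) points strictly inward. We choose $\mathcal E$ independently of $h$, with $J\ge1$ and $|U|\ge2$ on it.

**Step 5: restoring the sixth variable.** In the full system (11), let $\zeta=\ell+\delta x$, and define

$$\mathcal T=\big\{(J,U,K)\in\mathcal E,\ |\zeta|\le h^{9/2}\big\},$$

with $\arg Y$ arbitrary. On $\mathcal T$ we have $\zeta'=-\zeta/\delta+\delta x'=-\zeta/(6h^2)+O(h^3)$. The field thus points strictly inward on the faces $|\zeta|=h^{9/2}$.

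The other five equations differ from (14) by $O(|\zeta|)=O(h^{9/2})$. Hence (16) holds up to $O(h^{1/2})$, and for small $h$ the field also points strictly inward on the remaining face. By compactness, these strict inequalities survive any sufficiently small error $\nu$. This proves parts 1 and 2.

For small $\nu$, a curve as in part 3 has $|Z|\ge2h$ and $(\arg Z)'\ge1$ at all times. On $\mathcal T$ we also have $y=4\operatorname{Im}Z+O(h^{3/2})$. Part 3 follows. ∎

The next lemma will control the oscillation of the generator's mean.

**Lemma B.2.** *There are a smooth function $\Gamma$ near $\mathcal T$ and a constant $c>0$ such that every solution of (11) starting in $\mathcal T$ satisfies*

$$\Gamma'=v+\frac{\gamma}{\sigma+1}\,\ell^2,\qquad\int_0^1\ell^2\,dt\ge c.$$

*Proof.* By (12), $(Q+\ell^2)'=2(\sigma+1)\ell-2\gamma\ell^2$. The identity therefore holds for

$$\Gamma=\tfrac12\log\det S-\frac{Q+\ell^2}{2(\sigma+1)}.$$

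For the inequality, by compactness it suffices to exclude $\ell\equiv0$ on $[0,1]$. In that case analyticity gives $\ell\equiv0$ for all $t\ge0$. Then $x\equiv0$, and so $uS_{12}\equiv0$. By analyticity, one of these two factors vanishes identically. If $S_{12}\equiv0$, then $u'=r$, which contradicts boundedness. If $u\equiv0$, we obtain in turn $y\equiv0$, $v\equiv0$ and $z\equiv0$. This is the equilibrium $(\Sigma_0,0)$, which is not in $\mathcal T$. ∎

## C From the reduced system to the LQ GAN

We now prove Theorem 3.5. Fix a small $h$, and with it $\Sigma_0$, $\gamma$ and $\mathcal T$. For a new parameter $\varepsilon\to0$, take

$$\mu=me_1,\qquad m=\gamma^{1/4}\varepsilon,\qquad\Sigma=\tfrac12\varepsilon^8\Sigma_0.$$

Constants in bounds involving $\varepsilon$ may depend on $h$, but not on $\varepsilon$ or on time.

**The equations.** The common learning rate only rescales time, so we set it to $2$. Put $\chi=\tanh(D/2)$, so that $2f'(\pm D)=1\mp\chi$. The dynamics are

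$$\begin{aligned}
\dot W&=\mathbb E_p[(1-\chi)xx^T]-\mathbb E_q[(1+\chi)xx^T],&\qquad\dot b&=\mathbb E_q[(1+\chi)\nabla D],\\
\dot w&=\mathbb E_p[(1-\chi)x]-\mathbb E_q[(1+\chi)x],&\dot S&=MS+SM,
\end{aligned}$$

where Gaussian integration by parts gives

$$M=\mathbb E_q\big[2(1+\chi)W+\tfrac12(1-\chi^2)\nabla D\,\nabla D^T\big].$$

Let $d=b-\mu$ and $g=w+2W\mu$. We work in the region where $S=O(\varepsilon^8)$ and $W,d,g=O(\varepsilon^4)$. There

$$c_0:=D(\mu)=mg_1-m^2W_{11}=O(\varepsilon^5).$$

Under both $p$ and $q$, in every fixed moment, $x-\mu=O(\varepsilon^4)$ and $\chi=c_0/2+O(\varepsilon^8)$. It follows that

$$\begin{aligned}
\dot W&=\Sigma-S-dd^T-\mu d^T-d\mu^T-c_0\mu\mu^T+O(\varepsilon^{10}),\\
\dot w&=-d-c_0\mu+O(\varepsilon^9),\\
\dot d&=g+2Wd+O(\varepsilon^9),\\
M&=2W+O(\varepsilon^8).
\end{aligned} \tag{17}$$

**The first coordinate of the mean.** From $\dot g=\dot w+2\dot W\mu$ we get

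$$\dot d_1=g_1+O(\varepsilon^8),\qquad\dot g_1=-(1+4m^2)d_1-m^2g_1+O(\varepsilon^7).$$

The propagator of this damped oscillator has norm at most $Ce^{-m^2t/2}$. Suppose that $|d|,|g|<\varepsilon^5$ initially. Variation of constants then gives

$$d_1,g_1=O(\varepsilon^5) \tag{18}$$

for as long as the trajectory remains in our region.

**The slow variables.** Define

$$\widetilde W=W-\mu w^T-w\mu^T-m^3d_1e_1e_1^T.$$

The linear map $(W,w,d)\mapsto(\widetilde W,g,d)$ differs from the identity by $O(\varepsilon)$. In particular it is invertible, and $\widetilde W=W+O(\varepsilon^5)$. By (17),

$$\begin{aligned}
\dot{\widetilde W}&=\Sigma-S-dd^T+(m^2c_0-m^3g_1)e_1e_1^T+O(\varepsilon^{10})\\
&=\Sigma-S-dd^T-m^4\widetilde W_{11}e_1e_1^T+O(\varepsilon^9).
\end{aligned} \tag{19}$$

**The second coordinate of the mean.** Put $k=1+2m^2$. By (17) and (18),

$$\dot d_2=g_2+2\widetilde W_{22}d_2+O(\varepsilon^9),\qquad\dot g_2=-kd_2+O(\varepsilon^9).$$

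Let

$$\rho=\varepsilon^{-8}\big(kd_2^2+g_2^2+2\widetilde W_{22}d_2g_2\big),$$

which is comparable to $\varepsilon^{-8}(d_2^2+g_2^2)$. The derivative of the expression in parentheses is

$$4k\widetilde W_{22}d_2^2+2\widetilde W_{22}(g_2^2-kd_2^2)+O(\varepsilon^{13}).$$

Hence $\dot\rho=2\widetilde W_{22}\rho+O(\varepsilon^5)$.

Now set $\widehat S=2\varepsilon^{-8}S$ and $\widehat W=2\varepsilon^{-4}\widetilde W$, and let a prime denote differentiation in the time $\varepsilon^4t$. By (17)–(19),

$$(\widehat S,\widehat W)\ \text{satisfies (11) up to }O(\varepsilon+\rho),\qquad\rho'=\widehat W_{22}\,\rho+O(\varepsilon). \tag{20}$$

**Trapping.** Initialize with $(\widehat S,\widehat W)$ in the interior of $\mathcal T$ and with $|d|,|g|<\varepsilon^5$. These conditions define a nonempty open set of parameters $(W,w,A,b)$, on which $A$ is invertible.

Suppose there is a first time at which one of the following occurs:

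- $(\widehat S,\widehat W)$ reaches $\partial\mathcal T$;
- $|(d_1,g_1)|$ reaches $\varepsilon^4$;
- $\rho$ reaches $\sqrt\varepsilon$.

All the estimates above hold up to that time. For small $\varepsilon$, Lemma B.1 excludes the first event and (18) excludes the second.

For the third, put $\tilde\rho=\rho\,e^{-\Gamma(\widehat S,\widehat W)}$. Lemma B.2 and (20) give

$$\tilde\rho'=\Big(-\frac{\gamma}{\sigma+1}\widehat W_{11}^2+O(\sqrt\varepsilon)\Big)\tilde\rho+O(\varepsilon).$$

On each slow-time interval of length one, Grönwall's inequality keeps $(\widehat S,\widehat W)$ within $O(\sqrt\varepsilon)$ of an exact solution of (11) in $\mathcal T$. By Lemma B.2, the integral of $\widehat W_{11}^2$ over that interval is at least $c/2$. The propagator of the equation for $\tilde\rho$ therefore decays exponentially, uniformly in small $\varepsilon$. Since $\rho(0)=O(\varepsilon^2)$ and $\Gamma$ is bounded on $\mathcal T$, we get $\rho=O(\varepsilon)$. This excludes the third event.

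The trajectory is thus bounded and satisfies (20) forever. Part 3 of Lemma B.1 yields

$$\liminf S_{12}\le\Sigma_{12}-\tfrac12h\varepsilon^8,\qquad\limsup S_{12}\ge\Sigma_{12}+\tfrac12h\varepsilon^8.$$

Initially $\widehat S=\Sigma_0+O(h)$ and $|d|<\varepsilon^5$, so $\mathrm{KL}(q_0\|p)\le C(h^2+\varepsilon^2)$ for an absolute constant $C$. This is below $\kappa$ if $h$ and then $\varepsilon$ are chosen small enough.

Finally, perturb the mean and covariance of the data by less than $\varepsilon^{10}$, keeping the original $\mu$ and $\Sigma$ in all changes of variables. The error terms in (17) absorb this perturbation, so the same argument applies. The conclusion therefore holds on an open set of data distributions. ∎
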